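\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Tight Performance-Loss Bounds for\\ Epistemic State Abstraction in BAMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arumugam and Singh plan in a Bayes-Adaptive Markov Decision Process (BAMDP) with $K$ candidate models by projecting beliefs onto a total-variation $\delta$-cover of the simplex. They bound the loss of the resulting greedy policy by $O(\delta H^3)$, where $H$ is the horizon. We determine how far this guarantee can be improved. First, the cubic bound is attained with two models whenever the cells of the cover share a weighting that is not exactly uniform. The uniform weighting still loses $\Omega(\min\{H,\delta H^{5/2}\})$. Second, we optimize over partitions of the simplex and their weightings. For fixed $K$ and information horizon at most $I$, the number of cells necessary and sufficient to guarantee loss $\eps$ is $(IH/\eps)^{K-1}$, up to logarithmic factors. A dithered lattice in log-odds attains this rate, whereas the regular grid needs order $(I^2H/\eps)^{K-1}$ cells.
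\end{abstract}

\section{Introduction}

The state of a BAMDP \citep{duff} includes a posterior over environments, so exact planning must contend with a continuum of beliefs. \citet{as22} offer two tools for this problem. The \textit{information horizon} is the time by which every policy has identified the environment. An \textit{epistemic state abstraction} merges beliefs into finitely many cells. The agent solves the resulting finite problem and then acts greedily with respect to its values. For cells of radius $\delta$, they bound the error in those values by $O(\delta H^2)$ and the loss of the policy by $O(\delta H^3)$.

One might expect these bounds to be loose. The hidden model never changes, the posterior is a martingale, and the optimal value is convex in the belief. The analysis exploits none of this. The exponent matters, since each factor of $H$ in the loss multiplies the required number of cells by $H^{K-1}$.

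We first show that both bounds are tight. Rounding errors can accumulate on one side of a cell boundary while being unable to cross it, so two almost identical beliefs receive very different abstract values. An environment can then move the true posterior back and forth over the boundary and charge the agent for each change of mind. We next show that one factor of the horizon is due to the choice of cover and can be removed without changing the planner. The other two factors cannot be removed by any abstraction. The table gives the worst-case loss for information horizon at most $I$. Each entry is capped at $H$, and the last hides logarithms and dependence on $K$.

\begin{center}
\begin{tabular}{lll}
\toprule
Abstraction & Loss & Propositions\\
\midrule
$\delta$-cover, $K=2$, common non-uniform weighting & $\Theta(\delta I^2H)$ & \ref{p:upper}, \ref{p:cover}\\
$\delta$-cover, $K=2$, uniform weighting & $\Omega(\delta I^{3/2}H)$ & \ref{p:cover}\\
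Best abstraction with $\delta^{-(K-1)}$ cells & $\widetilde\Theta(\delta IH)$ & \ref{p:all}, \ref{p:lattice}\\
\bottomrule
\end{tabular}
\end{center}
The upper bound in the first row takes the two end cells to be weighted at their vertices.

\section{Problem Formulation}

Let $\Delta$ be the simplex of distributions on $\Theta=\{1,\dots,K\}$, where $K\ge2$, and let $\|\cdot\|$ denote total variation. For a positive vector $\lambda$, write $p\odot\lambda$ for the distribution proportional to $(p_\theta\lambda_\theta)_\theta$.

\subsection{Bayes-Adaptive Markov Decision Processes}

A BAMDP consists of finite state and action sets, a known reward $\mc R(s,a)\in[0,1]$, transition functions $\mc T_\theta$ for $\theta\in\Theta$, an initial state distribution, a prior in $\Delta$, and a horizon $H$. At belief $p$, the next state has law $\mc T_p=\sum_\theta p_\theta\mc T_\theta$ and the next belief is the posterior $\mc B(p,s,a,s')$. The Bayes-optimal values at timestep $h$ are $V^\star_h(s,p)$ and $Q^\star_h(s,p,a)$. The return of a fixed history-dependent policy is linear in $p$ with coefficients in $[0,H]$. Both optimal values are suprema of such returns, so they are $H$-Lipschitz in $p$.

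The information horizon is the first timestep at which every posterior reachable under any policy is a vertex of $\Delta$. Throughout, $I$ is an upper bound on it, and $16\le I\le H$.

\subsection{Epistemic State Abstractions}

An abstraction is a finite Borel partition of $\Delta$ into cells, together with a probability measure $\omega_C$ on each cell $C$, called its \textit{weighting}. We write $\phi(p)$ for the cell containing $p$. When action $a$ is taken at $(s,C)$, the \textit{abstract process} pays $\mc R(s,a)$, draws $\tilde p\sim\omega_C$ and $s'\sim\mc T_{\tilde p}(\cdot\mid s,a)$, and moves to $(s',\phi(\mc B(\tilde p,s,a,s')))$. Let $V_{\phi,h}$ be its optimal value function.

\begin{assumption}\label{a:stable}
For each cell $C$, $\omega_C\{p:p\odot\lambda\notin C\}\to0$ as $\lambda\to(1,\dots,1)$.
\end{assumption}

This is a standing assumption. It holds for weightings given by densities, as in \citet{as22}, because $p\mapsto p\odot\lambda$ is a translation in log-odds and translation is continuous in $L^1$. It also holds for a point mass at a vertex or in the interior of a cell.

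The \textit{greedy policy} tracks the exact posterior $p$ and selects an action maximizing
\[
\mc R(s,a)+\sum_{s'}\mc T_p(s'\mid s,a)\,V_{\phi,h+1}\big(s',\phi(\mc B(p,s,a,s'))\big).
\]
Its loss is the Bayes-optimal expected return minus its own. For a given abstraction, let $\mc L(I,H)$ be the supremum of this loss over all BAMDPs with $K$ models, horizon $H$, and information horizon at most $I$. The abstraction is thus fixed before the BAMDP, as is the cover of \citet{as22}, which depends only on $K$ and $\delta$.

\section{Related Work}

The closest work is \citet{as22}, whose Propositions 1 and 3 are the bounds under study. Belief grids have a long history in partially observable planning \citep{lovejoy,hauskrecht,hsu}. Recent analyses give upper bounds for weighted quantization of beliefs \citep{kara}, feature-based aggregation on regular grids \citep{li}, and covers used in off-policy evaluation \citep{zhu}. We know of no earlier result that establishes the horizon exponent of the policy loss under belief aggregation, either for a given cover or for the best partition.

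In general MDPs, acting greedily multiplies a value error by at most order $H$ \citep{singhyee}. \citet{vanroy} shows that such amplification does occur under state aggregation, and that weightings adapted to the MDP can avoid it. Our money pump follows the familiar pattern of an agent that repeatedly pays for an overestimated state; the term is borrowed from decision theory \citep{dms}. The difficulty here is that the aggregated coordinate must evolve by Bayes' rule for a fixed hidden model, and rewards cannot depend on it.

Other recent lower bounds restrict what the agent can see or remember. \citet{kandemir} treat agents that observe an MDP through an abstraction, and \citet{kutay} treat controllers with a limited number of bits. Our agent knows its exact posterior, so its loss comes entirely from planning.

Our upper bound borrows two ideas. One is dithered quantization \citep{gray}. The other is to replace an experiment by a slightly more informative one whose likelihood ratios lie on a grid, as in channel upgrading \citep{tal} and privacy accounting \citep{doroshenko}. The resulting rounding is close to the Freudenthal interpolation of \citet{lovejoy}, taken in log-odds and realized through a weighting.

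\section{The Limits of Epistemic State Abstraction}

All proofs appear in Appendix~\ref{s:proofs}. We begin by expressing the known guarantee in terms of the information horizon. Call an abstraction \textit{support-preserving} if, for every $p$, a draw from $\omega_{\phi(p)}$ is almost surely supported within $\supp p$. For $K=2$, this says that the cell of each vertex is weighted by a point mass at that vertex.

\begin{proposition}\label{p:upper}
Suppose all cells have diameter at most $2\delta$. Then the greedy policy loses at most $4\delta H^3$ in every BAMDP. If the abstraction is support-preserving, then $\mc L(I,H)\le4\delta I^2H$.
\end{proposition}

The first assertion is the bound of \citet{as22}. We prove both directly.

\subsection{A Money Pump}

A \textit{game of length $n$} is a family of $K$ transition functions on a finite layered state space, with one initial state, in which every play ends in a win or a loss after $n$ transitions. Let $v(C)$ be the largest probability of winning in the abstract process started from cell $C$. Two cells \textit{touch} if their closures share a point with all coordinates positive. Define the \textit{jump} of the abstraction by
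\[
J_n=\sup\{v(C_1)-v(C_0):\text{games of length $n$, touching cells }C_0,C_1\}.
\]
A transition that does not depend on $\theta$ leaves the cell unchanged. Games can be padded with such transitions, so $J_n$ is nondecreasing in $n$.

True winning probabilities are continuous in the belief, so a jump is an artifact of the abstraction. The greedy policy will nonetheless pay for it. It prefers the game to a suitable lottery in $C_1$, and the lottery to the game in $C_0$. Signals too weak for the abstract process to anticipate can reverse this preference in every round.

\begin{proposition}\label{p:pump}
For every abstraction, $\mc L(I,H)\ge\frac{H}{32}\min\{1,nJ_n\}$, where $n=\lfloor I/16\rfloor$.
\end{proposition}

\subsection{Total-Variation Covers}

Let $K=2$, identify a belief with the probability of model 1, and let $\delta=1/(2M)$ for an integer $M\ge3$. The smallest $\delta$-cover containing the vertices is $\{0,1/M,\dots,1\}$. Its cells are separated by the points $(i+\frac12)/M$, which we call \textit{walls}. Each wall may belong to either adjacent cell.

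Let $\nu$ be a probability measure on $(0,1)$. The weighting has \textit{profile} $\nu$ if, for all consecutive walls $w$ and $w+1/M$, the cell between them is weighted by the law of $w+U/M$ with $U\sim\nu$. The two end cells may have any weightings that satisfy Assumption~\ref{a:stable}. Nearest-neighbor rounding corresponds to a point mass at $\frac12$.

\begin{proposition}\label{p:cover}
Consider this cover with profile $\nu$.
\begin{enumerate}
\item[(a)] If $\nu$ is not uniform, there is $c_\nu>0$, depending only on $\nu$, such that
\[\mc L(I,H)\ge c_\nu\min\{H,\delta I^2H\}.\]
Moreover, some BAMDP has $\sup_{s,p}|V_1^\star(s,p)-V_{\phi,1}(s,\phi(p))|\ge c_\nu\min\{H,\delta H^2\}$.
\item[(b)] If $\nu$ is uniform, then $\mc L(I,H)\ge c\min\{H,\delta I^{3/2}H\}$ for an absolute constant $c>0$.
\end{enumerate}
\end{proposition}

With $I=H$, part (a) matches both bounds of \citet{as22} up to constants. It also applies, for every $K$, to nearest-neighbor rounding on the regular grid $\{p\in\Delta:Mp\in\mathbb Z^K\}$, since that abstraction restricts to the present one on an edge of the simplex.

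The proof offers the agent only experiments whose Bayes updates carry one wall to another. An abstract belief that starts below the wall can never overtake it. An abstract belief above the wall is stretched and contracted by the updates, and rounding lets it drift away. For a non-uniform profile, it gains a constant fraction of a cell per step. For the uniform profile, consider a belief $k$ cells from the wall. A stretch by $1+\eta$ pushes mass about $(k+1)\eta$ outward, while the opposite contraction returns only about $k\eta$. Over $n$ steps we can afford $\eta\approx n^{-1/2}$, which gains about $\sqrt n$ cells.

\subsection{Arbitrary Abstractions}

A different partition might prevent this drift. It cannot eliminate jumps altogether, because the mean beliefs of its cells must spread across the simplex. A fixed-point argument makes this quantitative, with no condition on the shapes of the cells.

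\begin{proposition}\label{p:all}
Every abstraction with $N$ cells satisfies
\[\mc L(I,H)\ge2^{-13}H\min\{1/K,\ I\,N^{-1/(K-1)}\}.\]
\end{proposition}

\section{A Near-Optimal Epistemic State Abstraction}

Bayes updates are translations in log-odds, so they do not stretch a lattice in those coordinates. Fix $0<\sigma\le\frac12$. For $p\in\Delta$, let $r$ be the least index in its support. Define $\psi(p)$, with the same support, by
\[
\psi(p)_\theta\ \propto\ \exp\Big(\sigma\Big\lfloor\frac1\sigma\log\frac{p_\theta}{p_r}+\frac12\Big\rfloor\Big).
\]
Obtain $\phi(p)$ from $\psi(p)$ by deleting each coordinate smaller than $\sigma^2/K$ times the largest, and renormalizing. The cells are the fibers of this map, and we identify each cell with its image $q$. Its weighting is the law of $q^U$, where $U$ is uniform on $(0,1)$, $r$ is the least index in $\supp q$, and
\[
q^u_\theta\ \propto\ q_\theta\exp\big(\sigma(u-\tfrac12)\mathbf 1\{\theta\ne r\}\big).
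\]
For $0<u<1$ and $\lambda$ sufficiently close to $(1,\dots,1)$, we have $\phi(q^u\odot\lambda)=q$. This therefore defines a support-preserving abstraction that satisfies Assumption~\ref{a:stable}.

\begin{proposition}\label{p:lattice}
This abstraction has at most $K\big(2+\sigma^{-1}\log(K/\sigma^2)\big)^{K-1}$ cells and satisfies $\mc L(I,H)\le6K\sigma IH$.
\end{proposition}

The proof relies on all coordinates sharing the single dither $U$. Rounding is then almost the same as an exact Bayes update on a weak extra observation. The abstract values stay close to the values of a true Bayesian problem, and those are Lipschitz in the belief.

Taking $\sigma=\eps/(6KIH)$ and combining with Proposition~\ref{p:all} gives the optimal size of an abstraction.

\begin{proposition}\label{p:size}
Fix $K$ and let $0<\eps<2^{-13}H/K$. The least number $N^\star$ of cells in an abstraction with $\mc L(I,H)\le\eps$ satisfies
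\[
\Big(2^{-13}\,\frac{IH}{\eps}\Big)^{K-1}\le N^\star\le O_K\bigg(\Big(\frac{IH}{\eps}\log\frac{IH}{\eps}\Big)^{K-1}\bigg).
\]
\end{proposition}

\section{Discussion \& Conclusion}

The cubic guarantee of \citet{as22} is the correct worst case for their abstraction. With the best abstraction, the same planner has quadratic loss, and no choice of cells and weightings lowers that exponent. The information horizon was introduced to count the steps of value iteration. Proposition~\ref{p:size} shows that it also sets the resolution at which this planner must represent beliefs.

Our lower bounds concern model-independent abstractions whose values are constant on cells. They apply equally if the agent plays the optimal abstract action of its current cell instead of looking ahead, because the two rules agree at every decision used in the proofs. They do not cover interpolated values, cells fitted to a given BAMDP, or controllers that propagate a rounded belief. We have not shown that the exponent in Proposition~\ref{p:cover}(b) is sharp, or that it persists when the profile varies from cell to cell. The logarithm in Proposition~\ref{p:size} and the exact dependence on $K$ also remain open.

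\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:upper}}

Call $(h,s,p)$ \textit{feasible} if $\supp p$ lies in the support of the prior and some path $s_1,a_1,\dots,s_h=s$ has positive probability, given its actions, under every model in $\supp p$. Feasibility is preserved by Bayes updates of positive probability and by shrinking the support. If $(I,s,p)$ is feasible, then $p$ is a vertex. Indeed, the policy that plays the actions of the path can reach a posterior at timestep $I$ whose support contains $\supp p$.

\begin{lemma}\label{l:greedy}
Consider a support-preserving abstraction. Let $W_h\ge V^\star_h$, with equality at vertices. Suppose that, on feasible triples with $h\le I$,
\[
W_h(s,p)\le\rho+\max_a\Big[\mc R(s,a)+\sum_{s'}\mc T_p(s'\mid s,a)W_{h+1}(s',\mc B(p,s,a,s'))\Big]
\]
and $|W_h(s,p)-V_{\phi,h}(s,\phi(p))|\le\xi$. Then the greedy policy loses at most $I(\rho+2\xi)$.
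\end{lemma}
\begin{proof}
For $h<I$, the greedy action attains the displayed maximum to within $2\xi$. Hence $\bE W_h\le\bE[\mc R+W_{h+1}]+\rho+2\xi$ along its trajectory. At timestep $I$ the belief is a vertex. From a vertex, the abstract process is the corresponding MDP, so the greedy policy collects $V^\star_I=W_I$ thereafter. Sum over $h<I$ and use $W_1\ge V_1^\star$.
\end{proof}

Take $W=V^\star$ and $\rho=0$. Let $\xi_h$ be the supremum of $|V^\star_h(s,p)-V_{\phi,h}(s,\phi(p))|$ over feasible triples, so that $\xi_I=0$. The abstract value of action $a$ at $(s,\phi(p))$ is within $\xi_{h+1}$ of $\int Q^\star_h(s,\tilde p,a)\,\omega_{\phi(p)}(d\tilde p)$. By the Lipschitz property, this integral is within $2\delta H$ of $Q^\star_h(s,p,a)$. Thus $\xi_h\le\xi_{h+1}+2\delta H$, and the lemma applies with $\xi=2\delta IH$.

For an arbitrary weighting and BAMDP, run the same induction over all triples, starting from $\xi_{H+1}=0$. It gives $\xi_h\le2\delta H^2$, so each of the $H$ greedy decisions loses at most $4\delta H^2$. \qed

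\subsection{Proof of Proposition \ref{p:pump}}

Fix a game of length $n$ and touching cells with $J=v(C_1)-v(C_0)>0$. \textit{Ticket 1} entitles the agent to play this game. \textit{Ticket 0} is a lottery of the same length, won with probability $(v(C_0)+v(C_1))/2$ under every model. A winning ticket earns a prize, and a losing ticket earns the prize with probability $\frac12$. In cell $C_i$, the abstract prize probability of ticket $i$ therefore exceeds that of ticket $1-i$ by $J/4$.

Choose $p^0\in C_0$ and $p^1\in C_1$ close to a common positive point of the two closures. The prior is $p^1$, and the agent starts with ticket 0. There are $2n$ rounds. Each begins with belief $p^i$ and ticket $1-i$, where $i$ alternates, and offers two actions.
\begin{itemize}
\item \textit{Redeem} ends the rounds and moves deterministically to the initial state of the ticket held.
\item \textit{Swap} ruins the agent with probability $J/8$, independently of $\theta$, and otherwise gives it ticket $i$. A separate transition follows. The agent survives it with probability $\lambda_\theta\propto p^{1-i}_\theta/p^i_\theta$, scaled so that $\max_\theta\lambda_\theta=1$, and is otherwise ruined. A survivor enters the next round with belief $p^{1-i}$.
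\end{itemize}
After the last round the agent must redeem. A ruined agent gets no prize. Pad all plays so that their $(5n+2)$th transition enters an absorbing state that displays $\theta$ and whether the prize was earned. Prize states pay 1 per step, and all other rewards are zero. Since $5n+3\le I/2$, the information horizon is at most $I$ and the prize is worth at least $H/2$.

The immediate transition of either action is independent of $\theta$, so the greedy policy evaluates both in cell $C_i$. Let $p^0$ and $p^1$ tend to their common limit, so that $\lambda\to(1,\dots,1)$. By Assumption~\ref{a:stable}, the abstract process survives the second transition of a swap and remains in $C_i$ with probability $1-o(1)$. It can then redeem ticket $i$. In units of the prize, swapping thus scores at least $J/4-J/8-o(1)$ more than redeeming. Fix $p^0,p^1$ close enough that this is positive.

The greedy policy now swaps in every round, and a survivor ends with ticket 0. Let $\bar v\ge\frac12$ be the prize probability of that ticket. The greedy policy earns the prize with probability at most $(1-J/8)^{2n}\bar v$, whereas redeeming at once earns it with probability $\bar v$. The loss is at least
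\[
\frac H4\big(1-e^{-nJ/4}\big)\ge\frac H{32}\min\{1,nJ\}.
\]
Take the supremum over games and touching cells. \qed

\subsection{Proof of Proposition \ref{p:cover}}

Constants may change from line to line. We will prove that
\begin{equation}\label{e:goal}
J_n\ge c_\nu\min\{1,n/M\}\ \text{ in case (a)},\qquad J_n\ge c\sqrt{\min\{n,M\}}/M\ \text{ in case (b)}.
\end{equation}
Both loss bounds then follow from Proposition~\ref{p:pump}. In case (b) with $n>M$, use $n/\sqrt M\ge1$. For the value error, take a game of length $n=\lfloor H/2\rfloor$ with a gap of at least $J_n/2$, make its outcomes absorbing, and pay 1 per step after a win. Its abstract value jumps by at least $HJ_n/4$ across a wall at which $V_1^\star$ is continuous. The supremum of the error is therefore at least $HJ_n/8$.

The one-step game that is won exactly when $\theta=1$ gives $J_1\ge1/M$, since adjacent interior cells have means $1/M$ apart. So in proving \eqref{e:goal} we may assume that $n$ and $M$ both exceed a constant depending only on $\nu$.

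\paragraph{The wall game.}
The state consists of the round number and a wall $w$. In each of $m$ rounds, the agent either waits or names walls $w^-<w<w^+$. Invalid choices count as waiting. Let $\mu$ be the distribution on $\{w^-,w^+\}$ with mean $w$. The next wall is $w'$ with probability $\mu(w')w'/w$ under model 1, and $\mu(w')(1-w')/(1-w)$ under model 2. After the rounds, a final transition declares a win exactly when $\theta=1$. The game has length $m+1$.

Write the belief drawn by the abstract process as $w+x/M$, and let $g(w)=w(1-w)$. By Bayes' rule, outcome $w'$ has probability $\mu(w')Z$ and yields the posterior $w'+x'/M$, where
\begin{equation}\label{e:bayes}
Z=1+\frac{x(w'-w)}{Mg(w)},\qquad x'=\frac{x\,g(w')}{Z\,g(w)}.
\end{equation}
In particular, $x'$ has the sign of $x$, and
\begin{equation}\label{e:drift}
\bE[w'-w\mid x]=\frac{x}{Mg(w)}\sum_{w'}\mu(w')(w'-w)^2.
\end{equation}
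Assumption~\ref{a:stable} excludes atoms at walls, so $x\ne0$ almost surely. Index the cell after $t$ rounds by the integer $k_t$ for which its beliefs satisfy $k_t\le x\le k_t+1$.

Suppose $k_0=-1$. Under every strategy, the belief stays below the wall, and the wall is a supermartingale by \eqref{e:drift}. The winning probability is thus at most $w_0$. If instead $k_0\ge0$, then $k_t\ge0$ throughout, the wall is a submartingale, and the winning probability is at least $w_0+\bE k_m/M$. These two starting cells are joined by $k_0+1$ touching pairs. Every strategy started from $k_0\ge0$ therefore certifies
\begin{equation}\label{e:cert}
J_{m+1}\ge\frac{\bE k_m}{(k_0+1)M}.
\end{equation}

Take $M\ge32$ and $|w_0-\frac14|\le1/M$. Our strategies \textit{stop}, meaning that they wait in all remaining rounds, if $w$ leaves $[\frac18,\frac38]$. Within this window, $1/g(w)<10$ and $\alpha=g'(w)/g(w)\in[1,7]$. For $|w'-w|\le\eta\le\frac1{32}$ and $0\le x\le M$, expanding \eqref{e:bayes} gives
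\begin{equation}\label{e:expand}
x'-x=\alpha x(w'-w)+O(x\eta^2+x^2\eta/M),\qquad Z=1+O(x\eta/M),
\end{equation}
with absolute constants. Moreover, if the step in round $t$ is bounded by a deterministic $\eta_t$, then
\begin{equation}\label{e:window}
\sum_t\eta_t^2\le2^{-10}\quad\Longrightarrow\quad\bP(\text{the wall leaves the window})\le\tfrac14.
\end{equation}
Indeed, the total drift is at most $10\cdot2^{-10}<\frac1{32}$ by \eqref{e:drift}. By Kolmogorov's maximal inequality, the martingale part reaches $\frac1{16}$ in absolute value with probability at most $2^8\cdot2^{-10}$.

\paragraph{Case (a).}
Exchanging the two models reflects the profile. Since $\nu$ is not uniform, we may therefore assume that $\nu((u,1))>1-u$ for some $u\in(0,1)$. Choose $0<\gamma<\min\{u,1-u\}/2$ with
\[\nu((u+\gamma,1))\ge1-u+2\gamma.\]
Let $b$ be a large integer depending on $u$ and $\gamma$. Assume $M\ge4b^2$, and set $m=\min\{n-1,\lfloor M/(2b)\rfloor\}$ and $k_0=2b$. The strategy also stops if $k_t<b+\gamma t/2$. Until it stops, it names the walls nearest to
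\[
w-\frac{u}{\alpha k_t}\qquad\text{and}\qquad w+\frac{1-u}{\alpha k_t}.
\]
Suppose $b\le k_t\le M/b$. Then the current cell is interior, so $x=k_t+U$ with $U\sim\nu$. For large $b$ both steps are nonzero and at most $2/k_t$. By \eqref{e:expand}, the displacement $x'-x$ is $1-u+O(1/b)$ after $w^+$ and $-u+O(1/b)$ after $w^-$. The outcome $w^-$ has probability $1-u+O(1/b)$. Take $b$ large enough that all three errors are smaller than $\gamma$. Then $|k_{t+1}-k_t|\le1$ and
\[
k_{t+1}-k_t\ge\mathbf 1\{U>u+\gamma\}-\mathbf 1\{w'=w^-\}.
\]
The first inequality ensures inductively that $k_t\le2b+m\le M/b$. The second shows that every active round increases $k_t$ by at least $\gamma$ in conditional expectation.

Consequently, if $k_t<b+\gamma t/2$ after $t$ active rounds, the martingale part of $k_t$ is below $-(b+\gamma t/2)$. Its increments are bounded by 2. By the Azuma--Hoeffding inequality, the probability that this ever happens is at most
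\[
\sum_{t\ge1}\exp\Big(-\frac{(b+\gamma t/2)^2}{8t}\Big)\le e^{-\gamma b/8}\sum_{t\ge1}e^{-\gamma^2t/32}\le\frac14
\]
for large $b$. The steps are bounded by $\eta_t=2/(b+\gamma t/2)$, and $\sum_t\eta_t^2\le4/b^2+8/(\gamma b)$, so \eqref{e:window} also applies for large $b$. With probability at least $\frac12$, the strategy never stops and $k_m\ge\gamma m/2$. Now \eqref{e:cert} gives $J_n\ge\gamma m/(4(2b+1)M)$, which proves \eqref{e:goal}.

\paragraph{Case (b).}
Let $n'=\min\{n,M\}$ and $m=\lfloor2^{-12}n'\rfloor$. Choose a multiple $\eta$ of $1/M$ with $1\le\eta\sqrt{n'}\le2$. Then $1/M\le\eta^2$ and $m\eta^2\le2^{-10}$. Let $\zeta$ be a small absolute constant, and assume $n'$ is large enough that $\eta\le\zeta$ and $m\ge1$. Start from $k_0=0$, always name $w^\pm=w\pm\eta$, and also stop if $k_t\ge\zeta/\eta$.

In an active round, $x=k_t+U\le2\zeta/\eta$ with $U$ uniform. Equation \eqref{e:expand} becomes
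\[x'=(1\pm\alpha\eta)x+O(\zeta\eta),\qquad Z=1+O(\zeta\eta^2).\]
The displacement is $O(\zeta)$, so the index changes by at most one. After $w^+$, it rises whenever $1-U<\alpha\eta(k_t+1)-O(\zeta\eta)$, and it can fall only if $U=O(\zeta\eta)$. After $w^-$, it can fall only if $U\le\alpha\eta k_t+O(\zeta\eta)$. Here we used $\eta^2(k_t+1)=O(\zeta\eta)$. The conditional expected increase is therefore at least
\[
\tfrac12\alpha\eta(k_t+1)-\tfrac12\alpha\eta k_t-O(\zeta\eta)\ge\eta/4
\]
once $\zeta$ is small. If $\tau$ is the number of active rounds, then $\bE k_m\ge\eta\,\bE\tau/4$. By \eqref{e:window}, either $\bP(k_m\ge\zeta/\eta)\ge\frac14$ or $\bP(\tau=m)\ge\frac12$. Hence
\[\bE k_m\ge\min\{\zeta/(4\eta),\ \eta m/8\}\ge c\sqrt{n'},\]
and \eqref{e:cert} proves \eqref{e:goal}. \qed

\subsection{Proof of Proposition \ref{p:all}}

Let $\bar p^C$ be the mean of $\omega_C$. Suppose first that $|\bar p^{\phi(p)}_\theta-p_\theta|\ge1/(4K)$ for some $p$ and $\theta$. Use $p$ as the prior. The first action moves deterministically either to a bet on $\theta$ or to a lottery with winning probability $(\bar p^{\phi(p)}_\theta+p_\theta)/2$. The next transition settles the outcome and reveals the model, and a winner receives 1 per step thereafter. The greedy policy assigns the bet a winning probability of $\bar p^{\phi(p)}_\theta$, so it chooses the worse option. It loses at least $(H-2)/(8K)$, which suffices.

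Otherwise, $|\bar p^C_\theta-p_\theta|\le1/(4K)$ for all $\theta$ whenever $p$ lies in the closure $\overline C$. Let $\Delta'$ be the set of beliefs with all coordinates at least $1/(2K)$. This is a translate of $\frac12\Delta$. For $y\in\Delta'$, consider the correspondence
\[
p\ \longmapsto\ y+p-\operatorname{conv}\{\bar p^C:p\in\overline C\}.
\]
Its values are nonempty convex subsets of $\Delta$ with all coordinates at least $1/(4K)$. Its graph is closed because there are finitely many cells. By the theorem of \citet{kakutani}, a self-correspondence of $\Delta$ with nonempty convex values and closed graph has a fixed point $p$. This $p$ has positive coordinates and satisfies $y\in\operatorname{conv}\{\bar p^C:p\in\overline C\}$. So $y$ is a convex combination of the means of cells that touch one another.

For $E\subseteq\Theta$, the one-step game that is won when $\theta\in E$ has $v(C)=\bar p^C(E)$. The means of touching cells are thus within distance $J_1$. It follows that $\Delta'$ is covered by the $N$ balls of radius $J_1$ around the means.

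Put $d=K-1$. In the affine hull of $\Delta$, each ball is a translate of $J_1(\Delta-\Delta)$. Every $d$-dimensional convex body $D$ satisfies $\operatorname{vol}(D-D)\le\binom{2d}{d}\operatorname{vol}(D)\le4^d\operatorname{vol}(D)$ \citep{rs}. Comparing volumes gives $N(4J_1)^d\ge2^{-d}$, so $J_1\ge N^{-1/d}/8$. Apply Proposition~\ref{p:pump}, using $n\ge I/32$ and $J_n\ge J_1$. \qed

\subsection{Proof of Proposition \ref{p:lattice}}

A cell is specified by the index of a largest coordinate and by the ratio of each other coordinate to it. Each ratio is either 0 or $e^{-\sigma j}$ for an integer $0\le j\le\sigma^{-1}\log(K/\sigma^2)$. This gives the number of cells.

If the entries of $\lambda$ on $\supp p$ are within a factor $e^\beta$ of one another, then $p\odot\lambda\ge e^{-\beta}p$, so $\|p\odot\lambda-p\|\le\beta$. We have
\begin{equation}\label{e:close}
\|\psi(p)-p\|\le\sigma,\qquad\|q^u-q\|\le\sigma/2,\qquad\|\phi(p)-\psi(p)\|\le\sigma^2,\qquad\|\bE q^U-q\|\le\sigma^2.
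\end{equation}
The first two bounds are instances of this fact, and the third counts the deleted mass. For the last, unless $q$ is a vertex, $q^u$ mixes the $r$th vertex with a fixed distribution. The mixing weight is a logistic function of $\sigma(u-\frac12)$ with second derivative bounded by 1, and the linear term has mean zero.

\paragraph{An auxiliary problem.}
For a transition $(s,a,s')$, let $\ell_\theta=\sigma^{-1}\log\mc T_\theta(s'\mid s,a)$, with $\log0=-\infty$. Suppose that after each transition the agent also observes $y\in[0,1)$, with density
\[
f_\theta(y)=\frac{\sigma}{1-e^{-\sigma}}\,e^{-\sigma\{\ell_\theta+y\}}
\]
under model $\theta$, where $\{\cdot\}$ is the fractional part. Each $f_\theta$ integrates to one and is at least $e^{-\sigma}$. The joint likelihood $\mc T_\theta(s'\mid s,a)f_\theta(y)$ equals $e^{\sigma\lfloor\ell_\theta+y\rfloor}$ times a factor independent of $\theta$. The posterior from $p$ is therefore
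\[
P(p,s',y)_\theta\ \propto\ p_\theta\,e^{\sigma\lfloor\ell_\theta+y\rfloor}.
\]
After normalization, this is a periodic function of $y\in\mathbb R$ with period 1. It equals $\mc B(p,s,a,s')\odot f(y)$, so it lies within $\sigma$ of $\mc B(p,s,a,s')$.

Let $W_h(s,p)$ be the Bayes-optimal value of this auxiliary problem. As a supremum of policy returns, it is $H$-Lipschitz in $p$. It is at least $V_h^\star$, with equality at vertices. Its Bellman equation and the preceding distance bound give the first hypothesis of Lemma~\ref{l:greedy} with $\rho=\sigma H$. It remains to compare $W$ with $V_\phi$.

\paragraph{Comparing one backup.}
Fix $h$, $s$, $a$, and a cell $q$ whose support has least index $r$. We suppress $s$ and $a$. Put
\[G(s',y)=W_{h+1}(s',P(q,s',y)),\qquad G_0(s')=W_{h+1}(s',\mc B(q,s')),\]
so that $|G-G_0|\le\sigma H$. The expected value of $W_{h+1}$ after one abstract transition is
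\[
\sum_{s'}\int_0^1\mc T_{q^u}(s')\,W_{h+1}\big(s',\phi(\mc B(q^u,s'))\big)\,du.
\]
We convert this into its expected value after one auxiliary transition from $q$, in four steps.
\begin{enumerate}
\item Replace $\phi$ by $\psi$. By \eqref{e:close}, this changes the expression by at most $\sigma^2H$.
\item If $\mc T_r(s')>0$, the definitions give $\psi(\mc B(q^u,s'))_\theta\propto q_\theta e^{\sigma\lfloor\ell_\theta-\ell_r+u\rfloor}$. This includes $\theta=r$, since $\lfloor u\rfloor=0$. The continuation value is then exactly $G(s',u-\ell_r)$. If $\mc T_r(s')=0$, then $\mc B(q^u,s')=\mc B(q,s')$, so the continuation value is within $\sigma H$ of $G_0(s')$; replace it by $G(s',u)$. The change is at most $2\sigma H\chi$, where $\chi$ is the probability that the abstract transition produces an $s'$ with $\mc T_r(s')=0$.
\item Replace $\mc T_{q^u}$ by $\mc T_q$. Split the continuation value into $G_0(s')$ and a remainder bounded by $\sigma H$. The first part does not depend on $u$, so its contribution changes by at most $H\|\bE q^U-q\|\le\sigma^2H$. The contribution of the remainder changes by at most $2\sigma H\sup_u\|q^u-q\|\le\sigma^2H$. By periodicity, the expression is now $\sum_{s'}\mc T_q(s')\int_0^1G(s',y)\,dy$.
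\item Replace the uniform law of $y$ by its auxiliary conditional law given $s'$. That law has a density which is a mixture of the $f_\theta$, so it is within $\sigma$ of uniform in total variation. Since $G(s',\cdot)$ varies by at most $2\sigma H$, the change is at most $2\sigma^2H$.
\end{enumerate}
The two backups thus differ by at most $5\sigma^2H+2\sigma H\chi$ for every action.

\paragraph{Summing the errors.}
An abstract transition never enlarges the support, and it shrinks the support with probability at least $\chi$. At timestep $I$, feasible beliefs are vertices and $V_\phi=W$ there. Backward induction gives, for feasible $(h,s,q)$ with $h\le I$,
\[
|V_{\phi,h}(s,q)-W_h(s,q)|\le5\sigma^2H(I-h)+2\sigma H\big(|\supp q|-1\big).
\]
If $(h,s,p)$ is feasible, then so is $(h,s,\phi(p))$, and $\|\phi(p)-p\|\le2\sigma$. Lemma~\ref{l:greedy} therefore applies with $\xi=\sigma H(5\sigma I+2K)$, and bounds the loss by $\sigma IH(1+10\sigma I+4K)$. This is at most $6K\sigma IH$ when $\sigma I\le\frac14$. When $\sigma I>\frac14$, the trivial bound $H$ is already smaller than $6K\sigma IH$. \qed

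\end{document}
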